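# The Cost of Depth in Signatures of Hierarchical Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Meka, Panigrahy and Shah represent a concept by the null space of a moment matrix, and a higher-level concept by a signature of such signatures. For one level of constant dimension and degree, their signatures have constant size. We ask how the size must grow with the number of levels $L$.

In our model, each concept is a $k$-parameter family of $b$ labelled lower-level parts, generated by polynomials of degree at most $r$, where $r\ge4$. Through the sign of an exact inner product, a signature must accept almost every instance of its concept, and reject almost every instance of any other concept of at least the same dimension. We allow arbitrary Borel feature maps. For fixed $k,b,r$, we show that the logarithm of the optimal size is $\min(b,k+1)^L$, up to a factor polynomial in $L$.

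Thus two parts and one parameter per level already force doubly exponential size. The hard example lies in $\mathbb R^3$ and repeats one rule at every intermediate level. With one part per level, size $\exp(O(L^2\log L))$ suffices.

## 1 Introduction

Data are often described in layers: points form curves, curves form figures, and figures form scenes. A representation of such data is most useful if it can be applied again to its own output. It then matters how much each further application costs.

Li, Meka, Panigrahy and Shah [LMPS23] proposed a representation of this kind. A primitive concept is an algebraic manifold. Its signature $T$ is the projection onto the null space of $\mathbb E[\phi(x)\phi(x)^\top]$, for polynomial features $\phi$, and membership is tested by computing $\langle\phi(x)\phi(x)^\top,T\rangle$. For the image of a degree $r$ map in $k$ variables, they obtain size $r^{\tilde O(k^2)}$ in any ambient dimension (their Theorem 2.3).

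They then treat signatures as points and repeat the construction. Signatures of concentric circles trace out a manifold of their own, and signatures of four segments combine into that of a rectangle. They do not bound the size after $L$ repetitions. Since every level involves only a low-dimensional manifold, one might hope that suitable features keep the size small.

Earlier work does not settle this question. Work on vanishing ideals and on kernels over varieties [KKT14, AP21] treats one level. Bonnier, Liu and Oberhauser [BLO20] iterate expected path signatures to characterize nested laws, with values in infinite-dimensional spaces. Lynch and Mallmann-Trenn [LM19] study the number of network layers needed for discrete concept hierarchies. Lower bounds against arbitrary feature maps are known for finite concept classes, under the name of sign rank [For02, BES02, AMY16].

The closest phenomenon is the doubly exponential cost of quantifier elimination [Hei83, DH88], since equality of nested families is a statement with alternating quantifiers. Those bounds do not transfer directly. They concern polynomial formulas rather than arbitrary features, and they rely on special values of the quantified variables, which a moment matrix does not see. Indeed, we show that nesting alone does not cause doubly exponential growth. The cause is nesting combined with parts.

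### 1.1 Our contribution

Our results concern exact tests, labelled parts and Borel feature maps, with the almost-everywhere guarantee of Definition 2.3. Fix $k,b\ge1$ and $r\ge4$, and put $\beta=\min(b,k+1)$.

- **A doubly exponential lower bound.** For $b\ge2$, every scheme needs size $\exp(\Omega(\beta^L))$, already on a two-parameter family of concepts in $\mathbb R^3$ (Theorem 3.1). For $k=1$, $b=2$, $r=4$ and ten levels, the size exceeds $2^{122}$.

- **The rate is optimal.** A level-by-level recursion gives size $\exp(O((k+1)^L))$, which matches the lower bound when $b\ge k+1$ (Theorem 4.1). For $2\le b\le k$, a construction from tangent spaces gives $\exp(O(L^2b^L))$ (Theorem 4.2).

- **Hierarchies with one part are much cheaper.** For $b=1$, the optimal size lies between $\exp(\Omega(L))$ and $\exp(O(L^2\log L))$.

- **Consequences for the architecture.** For $b\ge2$, a null space computed from $K$ attended instances needs $K$ doubly exponential in $L$, however many features are used (Corollary 5.1).

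Several ingredients are borrowed. Our example combines the repeated composition of [Hei83, DH88] with Kilian's idea of hiding intermediate values behind group elements [Kil88]. The passage from a spectral bound to a dimension bound is Forster's argument [For02], in the form of [AMY16, Theorem 6], adapted to probability spaces. The upper bounds use Chow forms [GKZ94] and Cartan's method of prolonging until a dimension stabilizes [Olv95]. Jets are also used to describe members of families of varieties in [PZ03].

## 2 Signatures of hierarchical concepts

**Notations.** A statement holds for *generic* $z$ if it holds on a nonempty Zariski-open set. A rational map has *degree at most $D$* if it can be written as $f/f_0$, where $f_0$ and the coordinates of $f$ are polynomials of degree at most $D$. If a map $F$ agrees generically with a rational map, $\operatorname{Im}F$ denotes the Zariski closure of the image of that rational map. This is an irreducible complex variety. We write $\mathrm i=\sqrt{-1}$.

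### 2.1 Warm up: pairs of lines

Identify the plane with $\mathbb C$. For real $s,t$, define
$$H_1(s,t)=\{\rho\,(1+\mathrm is)^2(1-\mathrm it):\rho\in\mathbb R\},\qquad H_{j+1}(s,t)=\{(H_j(s,w),H_j(w,t)):w\in\mathbb R\}.$$
The concept $H_1(s,t)$ is the line through the origin at angle $2\arctan s-\arctan t$. Apart from one missing pair, $H_2(s,t)$ consists of the pairs of lines whose angles $\alpha,\alpha'$ satisfy
$$2\alpha+\alpha'=4\arctan s-\arctan t\pmod\pi .$$
In the same way, $H_j(s,t)$ is determined by the single angle $2^{2^{j-1}}\arctan s-\arctan t$. The number of degrees of freedom never grows, but the multiplier is squared at each level. As $s$ varies, the concept winds around a circle doubly exponentially fast. Section 3 turns this winding into a lower bound.

### 2.2 Extending to general hierarchies

**Definition 2.1 (Generator).** Fix $k,b,r,d\ge1$. Take the complete $b$-ary tree with $j$ layers of internal nodes, and give each internal node its own latent variable in $\mathbb C^k$. A *depth-$j$ generator* $G$ assigns to each leaf a polynomial map into $\mathbb C^d$, of total degree at most $r$ in the variables of the leaf's ancestors. It is *real* if its coefficients are real.

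A depth-$0$ generator is a point. For $j\ge1$, fixing the root variable at $z$ gives an ordered tuple $G[z]=(G_1[z],\dots,G_b[z])$ of depth-$(j-1)$ generators. We call $G[z]$ an *instance* of $G$, and its entries the *parts*.

The case $j=b=1$ is the polynomial generative representation of [LMPS23]. A family of parabolas has depth two and one part. A family of rectangles, each given by four lines, has depth two and four parts.

A null space signature depends neither on the parametrization nor on a negligible set of instances. The next definition makes the same identifications at every level.

**Definition 2.2 (Same concept).** At depth zero, $\equiv$ is equality. Tuples are compared part by part. At depth $j\ge1$, we write $G\equiv G'$ if, for all nonempty Zariski-open $U,U'\subseteq\mathbb C^k$, there are $z\in U$ and $z'\in U'$ with $G[z]\equiv G'[z']$. The *dimension* of $G$ is $k$ minus the local dimension of $\{z':G[z']\equiv G[z]\}$ at a generic $z$.

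Section 4 assigns coordinates to instances. In those coordinates, $G\equiv G'$ means that their instances fill the same variety, and $\dim G$ is the dimension of that variety (Lemma B.1).

**Definition 2.3 (Signature scheme).** A scheme of *size* $N$ for depth $L$ consists of two maps into $\mathbb R^N$. The signature $T$ is defined on real depth-$L$ generators. The feature map $\Phi$ is defined on $b$-tuples of real depth-$(L-1)$ generators, and takes equal values on equivalent tuples. The maps may share a random seed, and are jointly Borel in the seed and the coefficients.

The scheme is *correct* if each of the following holds with probability one over the seed and a standard Gaussian $z\in\mathbb R^k$.

1. For each $G$, we have $\langle\Phi(G[z]),T(G)\rangle\le0$.
2. For each pair $G'\not\equiv G$ with $\dim G'\ge\dim G$, we have $\langle\Phi(G'[z]),T(G)\rangle>0$.

Let $N(L)$ be the least size for which a correct scheme exists in every ambient dimension $d$.

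The null space test is the special case in which $\Phi=\phi\phi^\top$ and $T$ is a projection. We count only the size of the final test. The map $\Phi$ may perform any Borel computation on the lower-level concepts.

**Theorem 2.1 (Size as a function of depth).** Fix $k,b\ge1$ and $r\ge4$. With constants depending on $k,b,r$, the following bounds hold for $\log N(L)$.

| Number of parts | Lower bound | Upper bound |
|---|---|---|
| $b=1$ | $\Omega(L)$ | $O(L^2\log L)$ |
| $2\le b\le k$ | $\Omega(b^L)$ | $O(L^2b^L)$ |
| $b\ge k+1$ | $\Omega((k+1)^L)$ | $O((k+1)^L)$ |

The lower bounds follow from Theorem 3.1. The upper bounds follow by applying Proposition 4.1 to Theorems 4.1 and 4.2 with $j=L-1$.

## 3 A hierarchy that is hard for every Borel feature map

**Theorem 3.1 (Lower bound).** Let $L\ge2$ and $r\ge4$. If $b\ge2$, put $n=\min(b,k+1)^{L-2}$ and $d=3$. If $b=1$, put $n=\lceil k(L-1)/2\rceil$ and $d=2n+1$. Let $q=(r-2)^n$.

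There is a family $\{G_{c,t}:c\in[1,2],\ t\in\mathbb R\}$ of real depth-$L$ generators in $\mathbb R^d$, each of dimension one, such that every scheme that is correct on this family has size
$$N\ge\frac{\sqrt q}{34}-1 .$$

The proof is in Appendix A.

*Proof idea.* We use the warm-up construction and also record a number $x$ in the leaves. An instance is then described by a point $(x,\alpha)$ of a cylinder. The concept $G_{c,t}$ becomes the spiral
$$\alpha=q\arctan(x+c)-\arctan t\pmod\pi .$$
These spirals have second derivative of order $q$. It follows that a function of a spiral and a function of a random point on it have correlation $O(q^{-1/2})$. On the other hand, Forster's argument extracts correlation at least $1/(N+1)$ from a correct scheme of size $N$.

## 4 Signatures that attain the rate

We first give coordinates to the concepts of depth $L-1$, and then take one null space. What matters is the degree of these coordinates, because a random projection removes the dependence on their number.

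A *family* $G^\theta$ is defined like a generator, except that the leaves may also depend on a parameter vector $\theta$. The total degree in $\theta$ and the latent variables is still at most $r$.

**Definition 4.1 (Code).** A *code of degree $\Delta$* for depth $j$ is a Borel map $\gamma$ from depth-$j$ generators to some $\mathbb C^e$, real on real generators, with two properties.

1. $\gamma(G)=\gamma(G')$ if and only if $G\equiv G'$.
2. For every family, $\theta\mapsto\gamma(G^\theta)$ agrees generically with a rational map of degree at most $\Delta$.

**Proposition 4.1 (From codes to null space signatures).** A code of degree $\Delta$ for depth $L-1$ gives a correct scheme for depth $L$, of size at most $(2b\Delta)^{2k(k+1)}$. The scheme is a null space test, and $T(G)$ depends only on the seed and the equivalence class of $G$.

### 4.1 Recursion, level by level

**Theorem 4.1.** For all $k,b,r,d\ge1$ and $j\ge0$, there is a code for depth $j$ of degree at most $(b^2r)^{(k+1)^j}$.

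*Proof idea.* The codes of the instances fill a variety of dimension at most $k$, and we take its Chow form as the next code. This is the recursion of [LMPS23], with Chow forms in place of projection matrices. Each step raises the degree to the power $k+1$.

### 4.2 Using tangent spaces when there are few parts

Let $\nu_j=k(1+b+\dots+b^{j-1})$ be the number of scalar latent variables at depth $j$.

**Theorem 4.2.** For all $k,b,r,d\ge1$ and $j\ge0$, there is a code for depth $j$ of degree at most
$$\Big(r\,b^j\,(2\nu_j+1)^{(k+1)j}\Big)^{\nu_j+1}.$$

*Proof idea.* The union of a family of varieties forgets the family. For example, many different families of lines sweep out the plane. We therefore attach to each point its tangent space, and do this $k+1$ times. The union of the lifted varieties does determine the family. Lifting only multiplies the degree of a parametrization by a small factor. Hence the whole hierarchy can be turned into one variety, and a Chow form is needed only once.

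Proposition 4.1 and both theorems are proved in Appendix B.

## 5 Consequences for the learning architecture

The architecture in [LMPS23, Section 3] forms a moment matrix from the $K$ stored instances with the highest attention. An average of $K$ matrices $\phi\phi^\top$ has rank at most $K$. The same paper uses random projections that succeed with high probability, and feedforward layers with square activations. The lower bound extends to each of these settings.

**Corollary 5.1.** Take the family and the number $q$ of Theorem 3.1. Keep the invariance and measurability assumptions of Definition 2.3.

1. **Attention width.** Suppose that $\phi$ has any finite number of coordinates, and that $G$ accepts an instance $A$ exactly when $\phi(A)$ lies in a subspace $W(G)$ of dimension at most $K$. If this test is correct on the family, then $K\ge q^{1/4}/6-2$.
2. **One-sided error.** Suppose that all inner products are nonnegative and condition 1 holds. Suppose that the inequality of condition 2 holds, for almost every $z$, with probability at least $1/2$ over the seed. Then $N\ge(\sqrt q/36-1)/\lceil\log_2q\rceil$.
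3. **Polynomial read-out.** Suppose that the inner product is replaced by a polynomial of degree $D$ in $(\Phi,T)$, and that the resulting test is correct on the family. Then $(D+1)^N\ge\sqrt q/34-1$.

For $b\ge2$, the last part shows that a read-out with $m\ge1$ layers of square activations needs $Nm=\Omega(\beta^L)$. The proof is in Appendix A.4.

**What remains open.** For fixed $r$ and $b\le k$, our bounds on $\log N(L)$ differ by a factor polynomial in $L$. For fixed $L\ge2$ and $r\to\infty$, the explicit bounds above differ only by a factor $O(k^3)$ in the exponent of $r$. The lower bound uses exactness: we make no claim about tests that may confuse geometrically close concepts, or that have constant error on both sides. The upper bounds concern size, not running time.

## Appendix A. The lower bound

### A.1 The hard family

Let $\operatorname{Flat}(G)$ be the Zariski closure of the image of the map from all latent variables to the list of all leaf outputs. For a tuple, take the product over its parts.

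**Lemma A.1.** Let $G,G'$ have the same depth.

1. If $G\equiv G'$, then $\operatorname{Flat}(G)=\operatorname{Flat}(G')$.
2. Suppose that each internal node $v$ has a rational substitution $z'_v=\psi_v$ that depends only on the variables at $v$ and its ancestors. Suppose that $\psi_v$ is birational in $z_v$ for generic values at the ancestors. If these substitutions turn the leaves of $G'$ into those of $G$, then $G\equiv G'$.

*Proof.* Both statements are clear at depth zero, and we use induction.

For the first, suppose by symmetry that some polynomial vanishes on $\operatorname{Flat}(G')$ but not on $\operatorname{Flat}(G)$. It vanishes on $\operatorname{Flat}(G'[z'])$ for every $z'$. For generic $z$, it does not vanish on $\operatorname{Flat}(G[z])$. By induction $G[z]\not\equiv G'[z']$ for these $z,z'$, so $G\not\equiv G'$.

For the second, let $U,U'$ be given. A generic $z$ lies in $U$, and $z'=\psi_{\rm root}(z)$ lies in $U'$. The remaining substitutions, specialized at this $z$, satisfy the hypothesis for each part. Hence $G[z]\equiv G'[z']$. ∎

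Put $h=r-2$, so that $q=h^n$. Let
$$\chi(t)=\frac{1+\mathrm it}{1-\mathrm it}.$$
For real $t$ we have $\chi(t)=\exp(2\mathrm i\arctan t)$. Thus $\chi$ maps $\mathbb R$ bijectively onto the unit circle without $-1$.

Fix real $x,s,t$, and set $t_0=s$ and $t_n=t$. The latent variables are $t_1,\dots,t_{n-1}$ and $\rho_1,\dots,\rho_n$. For $1\le a\le n$, define
$$P_a^\pm=\rho_a(1\pm\mathrm it_{a-1})^h(1\mp\mathrm it_a),\qquad u_a=\frac{P_a^++P_a^-}{2},\qquad v_a=\frac{P_a^+-P_a^-}{2\mathrm i}.$$
The polynomials $u_a,v_a$ have real coefficients. Their total degree is $r$ when $s$ and $t$ are counted as variables. Since $P_a^+/P_a^-=\chi(t_{a-1})^h/\chi(t_a)$, a telescoping product gives
$$\prod_{a=1}^n\Big(\frac{P_a^+}{P_a^-}\Big)^{h^{n-a}}=\frac{\chi(s)^q}{\chi(t)}=:I(s,t).\tag{1}$$

We arrange these polynomials into a generator $H(x,s,t)$ of depth $L-1$.

- **Case $b\ge2$.** Starting at the root, follow the first $\beta$ children of each node. This reaches $n=\beta^{L-2}$ nodes in the last internal layer, which we number from left to right. Node $a$ carries $\rho_a$, and its first leaf outputs $(x,u_a,v_a)$. The variable $t_a$ is carried by the lowest common ancestor of nodes $a$ and $a+1$. Each such ancestor carries $\beta-1\le k$ variables. All other leaves output zero.
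- **Case $b=1$.** List $t_1,\dots,t_{n-1},\rho_1,\dots,\rho_n$ down the path, with at most $k$ at each node. They fit because $2n-1\le k(L-1)$. The leaf outputs $(x,u_1,v_1,\dots,u_n,v_n)$.

Unused latent coordinates are ignored. In both cases, every latent variable in $P_a^\pm$ is carried by the node of $\rho_a$ or by one of its ancestors.

**Lemma A.2.** If $I(s,t)=I(s',t')$, then $H(x,s,t)\equiv H(x,s',t')$.

*Proof.* Put $\kappa=\chi(s')/\chi(s)$, $t'_0=s'$ and $t'_n=t'$. For $0<a<n$, define a Möbius substitution by
$$\chi(t'_a)=\kappa^{h^a}\chi(t_a).$$
This identity also holds for $a=0$ by the definition of $\kappa$, and for $a=n$ by the hypothesis. Hence every ratio $P_a^+/P_a^-$ is preserved. Now substitute
$$\rho'_a=\rho_a\,\frac{(1+\mathrm it_{a-1})^h(1-\mathrm it_a)}{(1+\mathrm it'_{a-1})^h(1-\mathrm it'_a)}.$$
This preserves $P_a^+$, and therefore also $P_a^-$, $u_a$ and $v_a$. Lemma A.1(2) applies. ∎

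These substitutions send real values to real values, so the equivalence does not rely on complex points.

Write $A(x,s,t)$ for the $b$-tuple $(H(x,s,t),0,\dots,0)$. Define the depth-$L$ generator $G_{c,t}$ by
$$G_{c,t}[z]=A(x,x+c,t),\qquad\text{where $x$ is the first coordinate of $z$.}$$
It is real and has degree at most $r$. Its instances depend only on $x$. By Lemma A.1(1), different values of $x$ give inequivalent instances. So $\dim G_{c,t}=1$.

Divide the left side of (1) by $\chi(x+c)^q$. The result is a rational function of the leaf outputs, and it equals $1/\chi(t)$ on a dense open subset of $\operatorname{Flat}(G_{c,t})$. By Lemma A.1(1),
$$G_{c,t}\not\equiv G_{c,t'}\qquad\text{for }t\ne t'.\tag{2}$$

### A.2 A spiral and a point on it are nearly uncorrelated

Let $x,c$ be uniform on $[1,2]$, and let $\eta,\eta'$ be uniform on the unit circle, all independent. Put
$$Y=(c,\eta),\qquad X=(x,\chi(x+c)^q\eta),\qquad X'=(x,\chi(x+c)^q\eta').$$
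Each of these is uniform on the product of $[1,2]$ and the circle. Moreover, $X'$ is independent of $Y$.

**Lemma A.3.** For all square-integrable $f,g$,
$$\big|\mathbb E[f(X)g(Y)]-\mathbb Ef(X)\,\mathbb Eg(Y)\big|\le\frac{34}{\sqrt q}\,\|f\|_2\|g\|_2 .$$

*Proof.* Expand $f(x,\omega)=\sum_mf_m(x)\omega^m$ and $g(c,\eta)=\sum_mg_m(c)\eta^{-m}$. Averaging over $\eta$ gives
$$\mathbb E[f(X)g(Y)]=\sum_{m\in\mathbb Z}\int_1^2\!\!\int_1^2f_m(x)g_m(c)K_m(x+c)\,dx\,dc,$$
where $K_m(y)=\exp(2\mathrm imq\arctan y)\,\mathbf 1_{[2,4]}(y)$. The term $m=0$ is the product of the means. By Plancherel's theorem, each other term has absolute value at most
$$\|f_m\|_2\|g_m\|_2\,\sup_{\xi\in\mathbb R}\Big|\int_2^4e^{\mathrm i(2mq\arctan y-\xi y)}\,dy\Big|.$$

Van der Corput's lemma [Ste93, Chapter VIII, Proposition 2] states that $|\int e^{\mathrm i\varphi}|\le8\mu^{-1/2}$ on any interval where the smooth real phase $\varphi$ satisfies $|\varphi''|\ge\mu$. Here
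$$|\varphi''(y)|=\frac{4|m|qy}{(1+y^2)^2}\ge\frac{16q}{289},$$
so the supremum is at most $34/\sqrt q$. Summing over $m\ne0$ with the Cauchy–Schwarz inequality finishes the proof. ∎

### A.3 A small scheme creates correlation

**Lemma A.4.** Let $\Phi,T$ be Borel maps into $\mathbb R^N$. Suppose that $\langle\Phi(X),T(Y)\rangle\le0$ almost surely, and that $\langle\Phi(X'),T(Y)\rangle>0$ with probability at least $1-\delta$. Then
$$\frac1{N+1}\le\frac{34}{\sqrt q}+2\delta .$$

*Proof.* Fix $\varepsilon>0$. Append a coordinate $-\tau$ to $\Phi$ and a coordinate $1$ to $T$, and normalize to obtain unit vectors $u_0(\cdot)$ and $v(\cdot)$ in $\mathbb R^{N+1}$. For small $\tau>0$, we have $\langle u_0(X),v(Y)\rangle<0$ almost surely, and $\langle u_0(X'),v(Y)\rangle>0$ with probability at least $1-\delta-\varepsilon$.

Let $\zeta$ be uniform in the unit ball and independent of everything else. Put $u=u_0(X)+\sigma\zeta$ and $u'=u_0(X')+\sigma\zeta$. For small $\sigma\in(0,1/2)$,
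$$\Pr[\langle u,v(Y)\rangle>0]\le\varepsilon,\qquad\Pr[\langle u',v(Y)\rangle\le0]\le\delta+2\varepsilon.\tag{3}$$

We next put $u$ in isotropic position. For every unit vector $y$, the variable $\langle u,y\rangle$ has a density, bounded independently of $y$. So $\mathbb E\log|\langle u,y\rangle|\ge-C$ for some constant $C$. Taking $y$ to be a top right singular vector of a matrix $S$ gives
$$\mathbb E\log\|Su\|\ge\log\|S\|-C .$$
The left side is continuous on the matrices of determinant one, so it attains a minimum there. Let $S$ be a minimizer, and put $\hat u=Su/\|Su\|$. Differentiating along $\exp(tZ)S$ at $t=0$ shows that $\mathbb E\langle\hat u,Z\hat u\rangle=0$ for every traceless $Z$. Hence $\mathbb E[\hat u\hat u^\top]$ is $1/(N+1)$ times the identity.

Let $\hat u'$ and $\hat v$ be the normalizations of $Su'$ and $S^{-\top}v(Y)$. Put $\alpha=\langle\hat u,\hat v\rangle$ and $\alpha'=\langle\hat u',\hat v\rangle$. These lie in $[-1,1]$ and have the same signs as the inner products in (3). The vector $\hat u'$ has the law of $\hat u$ and is independent of $\hat v$. So $\mathbb E|\alpha'|\ge\mathbb E\alpha'^2=1/(N+1)$, and
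$$\mathbb E\alpha\le\varepsilon,\qquad\mathbb E\alpha'\ge\frac1{N+1}-2\delta-4\varepsilon .$$

Finally, let $f_a(X)=\mathbb E[\hat u_a\mid X]$ and $g_a(Y)=\hat v_a$ for each coordinate $a$. Lemma A.3 and the Cauchy–Schwarz inequality give
$$\mathbb E\alpha'-\mathbb E\alpha\le\frac{34}{\sqrt q}\sum_a\|f_a\|_2\|g_a\|_2\le\frac{34}{\sqrt q}.$$
Let $\varepsilon\to0$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 5.1

*Proof of Theorem 3.1.* For $\omega,\eta\ne-1$ on the unit circle, define
$$\Phi(x,\omega)=\Phi\big(A(x,0,\chi^{-1}(1/\omega))\big),\qquad T(c,\eta)=T\big(G_{c,\chi^{-1}(1/\eta)}\big).$$
Let $\eta=1/\chi(t)$. By Lemma A.2, the instance of $G_{c,t}$ at $x$ has feature vector $\Phi(x,\chi(x+c)^q\eta)$, unless the second argument is $-1$. This exception has probability zero.

For every $c,\eta$, condition 1 therefore gives $\langle\Phi(X),T(Y)\rangle\le0$ for almost every $x$ and seed. For every $c$ and $\eta'\ne\eta$, condition 2 and (2) give $\langle\Phi(X'),T(Y)\rangle>0$ for almost every $x$ and seed. By Fubini's theorem, we can fix a seed for which both inequalities hold almost surely. Apply Lemma A.4 with $\delta=0$. ∎

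*Proof of Corollary 5.1.* For part 1, add to the seed a Gaussian linear map $\Pi$ from the feature space to $\mathbb R^{K+1}$. Almost surely it is injective on $W(G)+\mathbb R\phi(A)$. Let $\Phi(A)=(\Pi\phi(A))(\Pi\phi(A))^\top$, and let $T(G)$ be the orthogonal projection onto $(\Pi W(G))^\perp$. This scheme has size $(K+1)^2$ and is correct on the family. So $(K+2)^2\ge\sqrt q/34$.

For part 2, concatenate $m=\lceil\log_2q\rceil$ independent copies of the scheme. The inner products add and are nonnegative. Hence the inequality of condition 2 fails with probability at most $1/q$. As above, we can fix a seed for which Lemma A.4 applies with $\delta=1/q$. This gives $1/(mN+1)\le36/\sqrt q$.

For part 3, expand the read-out in the monomials of $\Phi$. There are at most $(D+1)^N$ of them, and their coefficients depend only on $T$. Apply Theorem 3.1 to this inner product. ∎

## Appendix B. The upper bounds

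### B.1 Preliminaries

We use the following standard facts over $\mathbb C$.

**(F1)** The image of a constructible set under a regular map is constructible (Chevalley). A constructible set contains a dense open subset of its closure, and its Zariski and Euclidean closures agree. For a constructible subset of a product, taking closures commutes with taking the fibre over a generic point of the first factor.

**(F2)** A set defined by $m$ equations of degree at most $D$ has at most $D^m$ irreducible components. An irreducible variety of degree $\ell$ is the common zero set of polynomials of degree at most $\ell$. Both facts are in [Hei83]. Pulling back a generic affine section and applying the first fact gives $\deg\operatorname{Im}F\le D^\nu$, for a rational map $F$ of degree at most $D$ in $\nu$ variables.

**(F3)** Let $V\subseteq\mathbb C^e$ be a variety of dimension at most $s$, and let $x\notin V$. Then $\Pi x\notin\overline{\Pi V}$ for a generic linear map $\Pi:\mathbb C^e\to\mathbb C^{s+1}$.

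To see (F3), note that the closed cone over $V-x$ has dimension at most $s+1$. A generic kernel meets this cone only at zero. So $\|\Pi(v-x)\|$ is at least a positive constant times $\|v-x\|$ for all $v\in V$.

Every construction below commutes with complex conjugation. All degrees are bounded, so each construction is also described by a first-order formula in the real and imaginary parts of the coefficients. By the Tarski–Seidenberg theorem it is semialgebraic. This gives the reality and Borel requirements, which we do not mention again.

Given a code $\gamma$ for depth $j-1$ and a depth-$j$ generator $G$, put
$$f_G(z)=\big(\gamma(G_1[z]),\dots,\gamma(G_b[z])\big).$$
If $\gamma$ has degree $\Delta$, then $f_G$ agrees generically with a rational map of degree at most $b\Delta$. For a family $G^\theta$, the same holds jointly in $(z,\theta)$.

**Lemma B.1.** We have $G\equiv G'$ if and only if $\operatorname{Im}f_G=\operatorname{Im}f_{G'}$. Moreover, $\dim G=\dim\operatorname{Im}f_G$.

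*Proof.* By definition, $G\equiv G'$ means that $f_G(U)$ meets $f_{G'}(U')$ for all nonempty Zariski-open $U,U'$. If the two varieties agree, both sets contain a dense open subset of that variety, so they meet.

Otherwise, say $\operatorname{Im}f_G\not\subseteq\operatorname{Im}f_{G'}$. For generic $z,z'$, the point $f_G(z)$ lies outside $\operatorname{Im}f_{G'}$, while $f_{G'}(z')$ lies inside. So $G\not\equiv G'$.

Near a generic $z$, the map $f_G$ is regular and has constant rank $\dim\operatorname{Im}f_G$. The set in Definition 2.2 is its fibre, which proves the last claim. ∎

### B.2 Proof of Proposition 4.1

For a tuple $A$, let $f(A)$ be the concatenation of the codes of its parts. The seed is a real Gaussian linear map $\Pi$ into $\mathbb R^{k+1}$. Put $\ell=(b\Delta)^k$, and let $\phi$ list the monomials of degree at most $\ell$ in $k+1$ variables. Define
$$\Phi(A)=\phi(\Pi f(A))\,\phi(\Pi f(A))^\top .$$
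Let $T(G)$ be the orthogonal projection onto the coefficient vectors of the real polynomials of degree at most $\ell$ that vanish on $W=\operatorname{Im}(\Pi f_G)$. This subspace is the null space of $\mathbb E[\Phi(G[z])]$, for $z$ uniform in a small generic real ball. By Lemma B.1, it depends only on $\Pi$ and the class of $G$. The size is
$$\binom{\ell+k+1}{k+1}^2\le(\ell+1)^{2(k+1)}\le(2b\Delta)^{2k(k+1)} .$$

The inner product equals $\|T(G)\phi(\Pi f(A))\|^2$. It vanishes at $A=G[z]$ for generic $z$, which gives condition 1.

Now let $G'\not\equiv G$ and $\dim G'\ge\dim G$. By Lemma B.1 and irreducibility, there is a point $x\in\operatorname{Im}f_{G'}\setminus\operatorname{Im}f_G$. By (F3), almost surely $\Pi x\notin W$. By (F2), some polynomial $p$ of degree at most $\ell$ vanishes on $W$ but not at $\Pi x$. Since $W$ is invariant under conjugation, we may take $p$ to have real coefficients.

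The function $p(\Pi f_{G'}(z))$ agrees generically with a nonzero rational function. It is therefore nonzero for almost every real $z$. This gives condition 2. ∎

### B.3 Chow forms and the proof of Theorem 4.1

**Lemma B.2.** Fix $e,\nu,D$. Consider the varieties $\operatorname{Im}F\subseteq\mathbb C^e$, where $F$ is rational of degree at most $D$ in $\nu$ variables. There is an injective map $\operatorname{ch}$ from these varieties to a finite-dimensional space, with the following property. If $F(w,\theta)$ is rational of degree at most $D$, with $w\in\mathbb C^\nu$, then
$$\theta\longmapsto\operatorname{ch}\big(\operatorname{Im}F(\cdot,\theta)\big)$$
agrees generically with a rational map of degree at most $D^{\nu+1}$.

*Proof.* Let $V$ have dimension $s$. The closure of
$$\{(\Pi,\Pi x):\Pi\in\mathbb C^{(s+1)\times e},\ x\in V\}$$
is an irreducible hypersurface, because $\Pi V$ has dimension $s$ for generic $\Pi$. Let $R_V(\Pi,y)$ be its irreducible equation, scaled so that its first nonzero coefficient in a fixed order is one. This is the Chow form in affine notation. Its degree is bounded in terms of $e,\nu,D$ by (F2).

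Let $\operatorname{ch}(V)$ consist of $s$ and the coefficients of $R_V$, padded with zeros. By (F1) and (F3), $x\in V$ exactly when $R_V(\Pi,\Pi x)=0$ for all $\Pi$. So $\operatorname{ch}$ is injective.

Now write $F=f/f_0$, and let $s\le\nu$ be the generic dimension of $V_\theta=\operatorname{Im}F(\cdot,\theta)$. Put
$$Z=\{(\theta,\Pi,\Pi F(w,\theta)):f_0(w,\theta)\ne0\}.$$
Its closure is an irreducible hypersurface, with irreducible equation $R(\theta,\Pi,y)$. For generic $\theta$, the polynomial $R(\theta,\cdot,\cdot)$ is squarefree, since the characteristic is zero. By (F1), it has the same zeros as $R_{V_\theta}$, so the two are proportional. Hence the coefficients of $R_{V_\theta}$ are generically ratios of coefficient polynomials of $R$, with a common denominator. It remains to bound $m=\deg_\theta R$, and we may assume $m>0$.

Choose a generic direction $\theta_1$. A generic line $\tau\mapsto(\theta_0+\tau\theta_1,\Pi,y)$ in that direction meets $\overline Z$ in $m$ distinct points. It avoids $\overline Z\setminus Z$, which has codimension at least two. Consider the $s+1$ equations
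$$\Pi f(w,\theta_0+\tau\theta_1)=y\,f_0(w,\theta_0+\tau\theta_1)$$
in the unknowns $(w,\tau)$. They have degree at most $D$. Their solutions with $f_0\ne0$ give exactly $m$ values of $\tau$. Thus $\tau$ is constant on each irreducible component not contained in $\{f_0=0\}$, and there are at least $m$ such components. By (F2), $m\le D^{s+1}\le D^{\nu+1}$. ∎

*Proof of Theorem 4.1.* At depth zero, the point itself is a code of degree $\Delta_0=r$. Given a code of degree $\Delta_{j-1}$, define $\gamma(G)=\operatorname{ch}(\operatorname{Im}f_G)$. By Lemmas B.1 and B.2, this is a code of degree $\Delta_j=(b\Delta_{j-1})^{k+1}$. Since $k\ge1$, we have $b^2\Delta_j\le(b^2\Delta_{j-1})^{k+1}$, and the bound follows. ∎

### B.4 Tangent spaces and the proof of Theorem 4.2

Let $V\subseteq\mathbb C^e$ be an irreducible variety. At a smooth point $x$, write a basis of the tangent space in reduced row echelon form, and pad it with zero rows to an $e\times e$ matrix $E_V(x)$. This matrix is a regular function on a dense open subset of $V$. Let $V^+$ be the closure of its graph over that subset. Put $V^{(0)}=V$ and $V^{(m+1)}=(V^{(m)})^+$.

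This operation can be carried out on parametrizations. Let $F(w,\theta)=f/f_0$ have degree at most $D$, with $w\in\mathbb C^\nu$. Append to $F$ the padded reduced row echelon form, over the field $\mathbb C(w,\theta)$, of the matrix with rows $\partial F/\partial w_a$. Call the result $F^+$. At a generic point these rows span the tangent space of the image, so
$$\operatorname{Im}F^+(\cdot,\theta)=\big(\operatorname{Im}F(\cdot,\theta)\big)^+\quad\text{for generic }\theta.\tag{4}$$
After multiplication by $f_0^2$, the rows are polynomials of degree at most $2D$. By Cramer's rule, the echelon form consists of ratios of minors of size at most $\nu$, with a common denominator. Hence
$$\deg F^+\le(2\nu+1)D.\tag{5}$$
Write $F^{(m)}$ for the $m$-th iterate of this operation. Derivatives are always taken in $w$ only.

**Lemma B.3.** Let $V_z=\operatorname{Im}F(\cdot,z)$ and $V'_z=\operatorname{Im}F'(\cdot,z)$ be two rational families in $\mathbb C^e$, defined for generic $z\in\mathbb C^k$. Put $\Lambda^m=\operatorname{Im}F^{(m)}$ and $\Lambda'^m=\operatorname{Im}F'^{(m)}$, where both $w$ and $z$ now vary. The following are equivalent.

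1. $\Lambda^{k+1}=\Lambda'^{k+1}$.
2. For all nonempty Zariski-open $U,U'\subseteq\mathbb C^k$, there are $z\in U$ and $z'\in U'$ with $V_z=V'_{z'}$.

*Proof.* Suppose that statement 1 fails. By symmetry, some polynomial vanishes on $\Lambda'^{k+1}$ but not on $\Lambda^{k+1}$. By (4), for generic $z,z'$ it vanishes on $V'^{(k+1)}_{z'}$ but not on $V_z^{(k+1)}$. So statement 2 fails.

Now suppose that statement 1 holds. Each $\Lambda^m$ is the closure of a coordinate projection of $\Lambda^{m+1}$, so $\Lambda^m=\Lambda'^m$ for all $m\le k+1$. Let $s$ be the generic dimension of $V_z$. Lifting preserves the dimension of each member, so
$$s\le\dim\Lambda^0\le\dots\le\dim\Lambda^{k+1}\le s+k .$$
Hence $\dim\Lambda^m=\dim\Lambda^{m+1}$ for some $m\le k$.

The projection $\Lambda^{m+1}\to\Lambda^m$ is then a local isomorphism at a generic point $p$. Near $p$, the variety $\Lambda^{m+1}$ is the graph of a holomorphic matrix-valued function $E$ on a smooth piece of $\Lambda^m$. By (F1), we may choose $p$ so that
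$$p=F^{(m+1)}(w,z)=F'^{(m+1)}(w',z'),$$
with $(w,z)$ and $(w',z')$ in any prescribed nonempty Zariski-open sets. We require that $z\in U$ and $z'\in U'$, and that (4) holds at each step. We also require that all the Jacobians have their generic ranks and pivot columns.

Near $w$, the map $F^{(m)}(\cdot,z)$ has constant rank. It parametrizes a germ $S$ of a complex manifold, which is Zariski dense in $V_z^{(m)}$. Nearby values of $F^{(m+1)}(\cdot,z)$ lie on the graph of $E$. So the rows of $E$ span the tangent space of $S$ at each of its points. The same holds for the germ $S'$ obtained from $F'$, which passes through the same point.

Both germs are therefore swept out from this common point by the flows of the same holomorphic vector fields, namely the rows of $E$. By uniqueness for ordinary differential equations, $S=S'$. Taking Zariski closures gives $V_z^{(m)}=V'^{(m)}_{z'}$, and projecting gives $V_z=V'_{z'}$. ∎

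*Proof of Theorem 4.2.* We assign to each depth-$j$ generator an irreducible variety $\Lambda_j(G)$, in an ambient space that does not depend on $G$, with two properties.

- **(a)** $\Lambda_j(G)=\Lambda_j(G')$ if and only if $G\equiv G'$.
- **(b)** For every family, there is a rational map $F(w,\theta)$ of degree at most $D_j$, with $w\in\mathbb C^{\nu_j}$, such that $\Lambda_j(G^\theta)=\operatorname{Im}F(\cdot,\theta)$ for generic $\theta$.

At depth zero, take the point itself, with $D_0=r$ and $\nu_0=0$. For the inductive step, put
$$V_z=\prod_{a=1}^b\Lambda_{j-1}(G_a[z]).$$
By (a), this variety determines the equivalence class of $G[z]$ and is determined by it. By (b), $V_z=\operatorname{Im}F(\cdot,z)$ for generic $z$, where $F$ has degree at most $bD_{j-1}$ and $w\in\mathbb C^{b\nu_{j-1}}$. Define
$$\Lambda_j(G)=\operatorname{Im}F^{(k+1)},$$
where all $b\nu_{j-1}+k=\nu_j$ variables $(w,z)$ vary. Lemma B.3 shows that this is independent of the choice of $F$, and that (a) holds.

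For a family, perform the same construction with parameters $(z,\theta)$. Equations (4) and (5) give (b), with
$$D_j=b\,(2\nu_j+1)^{k+1}D_{j-1}\le r\,b^j(2\nu_j+1)^{(k+1)j}.$$
By Lemma B.2, $G\mapsto\operatorname{ch}(\Lambda_j(G))$ is a code of degree at most $D_j^{\nu_j+1}$. ∎
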